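# Low-degree Sum-of-Squares Certificates Need Polynomially More Data than the Vertex Test in Data-driven Control with Long Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under sample-wise disturbance bounds, the systems consistent with an input-output record form a polytope, and robust stability can be checked at its vertices. We bound the extra data needed when this test is replaced by a tractable relaxation. We consider a fixed ARX plant, a stable experiment with independent uniform excitation and disturbances, and a growing lag bound that gives $n$ unknown parameters per output. With high probability and up to logarithmic factors, the vertex test certifies quadratic stabilization from $n^{3/2}$ samples. If the disturbance bound is tight, every sum-of-squares certificate of fixed degree needs at least $n^{13/8}$ samples, and $n^{7/4}$ suffice at degree five. If the bound is loose by slightly less than $n^{-1/2}$, the vertex test still succeeds with $n^{3/2}$ samples, whereas the threshold for every fixed degree of at least five is $n^2$. A polynomial gap persists up to degree $n^{1/26-\epsilon}$. The lower bounds use no complexity assumption. They concern this family of certificates, not all algorithms.

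## I. Introduction

Data-driven control without disturbance measurements must account for every system that could have produced the data. Teutsch et al. [1], [2] handle this uncertainty by sampling in their chance constraints. Their stability and feasibility guarantees, however, require conditions at all vertices of the polytope of consistent systems. The number of vertices can be exponential in the number of parameters, which grows with the assumed lag.

For energy-bounded disturbances, a single linear matrix inequality (LMI) is lossless [3]. For sample-wise bounds, the usual alternatives are the S-procedure [4] and sum-of-squares (SOS) relaxations [5], [6]. Robust stability over a polytope is NP-hard in the worst case [7], but polytopes generated by random disturbances are not worst-case instances. Existing statistical results do not settle the matter either: they show that the consistent set shrinks like $1/T$ in the record length $T$ [8], [9], but do not say whether a small relaxation can prove this. It has thus been unclear whether tractability costs data on typical records.

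We show that it does, throughout the low-degree SOS hierarchy. Our results concern a fixed plant, independent uniform excitation and disturbances, and a lag bound tending to infinity. With $n$ parameters per output, the record lengths for certified quadratic stabilization are as follows, up to logarithmic factors.

| Disturbance bound | Vertex test | Fixed degree $D\ge5$ |
|---|---|---|
| tight | at most $n^{3/2}$ | between $n^{13/8}$ and $n^{7/4}$ |
| loose by $n^{-1/2}(\log n)^{-7}$ | at most $n^{3/2}$ | $n^2$, necessary and sufficient |

The key idea is to construct a probability distribution that is much wider than the polytope, yet satisfies all low-degree consequences of its constraints. We add a few bounded jumps to a Gaussian vector. A low-degree polynomial that concentrates on the violation of a constraint must be large after a jump in the opposite direction, and this outweighs the violation.

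The closest lower bounds that we know concern other problems with independent Gaussian samples and use pseudo-calibration [10], [11]. Related certification gaps have been studied for restricted isometries and random subspaces [12], [13]. Our construction instead needs only pairwise incoherence, so it applies to the overlapping regressors of one trajectory. Our upper bounds adapt the covering argument of [8], the coherence argument of [14], and the tensor bound of [15]. The contributions are:

- **C1:** An explicit SOS lower bound for incoherent polytopes (Lemma 2).
- **C2:** Upper and lower bounds on the certifiable radius of the consistent set (Theorem 1).
- **C3:** The data requirements for certified quadratic stabilization (Theorem 2).

*Organization.* Section II introduces the problem, and Section III describes the consistent set. Section IV treats its certifiable radius, and Section V treats stabilization. Section VI concludes.

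*Notation.* We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the spectral norm, and $\mathrm{col}$ for stacking. Expectation is denoted by $\mathrm E$.

## II. Problem Setup & Preliminaries

### A. Problem Setup

Consider the plant
$$y_k=\Phi_0\chi_k+\Psi_0u_k+d_k,\qquad y_k\in\mathbb R^p,\ u_k\in\mathbb R^m,$$
where $\chi_k$ stacks the previous $T_0\ge1$ inputs and outputs.

**Assumption 1 (Experiment).** The data are collected in steady state under $u_k=K_0\chi_k+v_k$, where $K_0$ renders the dynamics of $\chi_k$ Schur stable. All entries of all $v_k$ and $d_k$ are independent and uniform on $[-1,1]$.

**Assumption 2 (Prior knowledge).** The designer uses a lag bound $T_{\rm p}\ge2T_0$ and the disturbance bound $\|d_k\|_\infty\le1+\beta$. Here $0\le\beta\le n^{-1/2}$ and $n:=(m+p)T_{\rm p}+m$.

Let $\xi_k$ stack the previous $T_{\rm p}$ inputs and outputs, and let $\phi_k=\mathrm{col}(\xi_k,u_k)\in\mathbb R^n$. Then $y_k=\Theta^*\phi_k+d_k$ for the zero-padded true parameter $\Theta^*$. The consistent set is
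$$\mathbb A=\{\Theta:\ \|y_k-\Theta\phi_k\|_\infty\le1+\beta,\ k=1,\dots,T\}.$$
Let $A(\Theta,K)$ be the closed-loop matrix of $\xi_k$ under $u_k=K\xi_k$. Quadratic stabilization asks for $K$ and $P\succ0$ such that
$$F(\Theta):=P-A(\Theta,K)^\top PA(\Theta,K)\succ0\qquad\forall\,\Theta\in\mathbb A.\tag{1}$$
Since $F$ is concave, it suffices to check the vertices of $\mathbb A$ when $\mathbb A$ is bounded. After scaling $P$, this *vertex test* is Assumption 4(a),(b) of [1].

Throughout, the plant, $K_0$, and an exponent $\kappa\ge3$ are fixed, and $n^{3/2}\le T\le n^\kappa$. We write $L=\log n$. Positive constants $c,C$ depend only on the fixed quantities and may change between occurrences. "With high probability" (whp) means with probability at least $1-1/n$ for all sufficiently large $n$.

### B. Certificates

Write the inequalities defining $\mathbb A$ as $g_i\ge0$ with affine $g_i$.

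**Definition 1 (Certificate).** The cone $\mathcal T_D$ consists of the finite sums of terms
$$g_{i_1}\cdots g_{i_j}\,qq^\top,\qquad j+2\deg q\le D,$$
where $q$ is a scalar or vector polynomial. A *degree-$D$ stabilization certificate* consists of $K$, $P\succ0$, and $\delta>0$ with $F-\delta I\in\mathcal T_D$. The *certifiable radius* $r_D$ is the infimum of all $r$ such that $r^2-\|\Theta-\hat\Theta\|_F^2\in\mathcal T_D$ for some $\hat\Theta$.

Membership in $\mathcal T_D$ is a semidefinite program of size $(T+n)^{O(D)}$. Products of constraints are allowed. By Farkas' lemma, so is any valid linear inequality found by preprocessing. Let $r_{\rm ex}$ be the radius of the smallest Frobenius ball containing $\mathbb A$.

**Problem 1.** Compare $r_D$ with $r_{\rm ex}$, and determine how much data a degree-$D$ stabilization certificate needs.

We use two standard concentration results.

**(F)** Consider a martingale $S$ with symmetric matrix increments $X_k$ of dimension $n^{O(1)}$ and norm at most $b$. For any fixed exponent, outside an event of probability $n^{-\text{exponent}}$, the bound $\|\sum_k\mathrm E[X_k^2\mid\text{past}]\|\le w$ implies $\|S\|\le C(\sqrt{wL}+bL)$. This is Freedman's inequality [16].

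**(T)** A convex $\Lambda$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/(8\Lambda^2)}$ [17, Thm. 6.10].

## III. Set of Consistent Systems

We first pass to coordinates given by the past excitation and disturbances. With $\nu=T_{\rm p}-T_0\ge cn$ and the covariance $\Sigma_\chi\succ0$ of $\chi_k$, define
$$z_k=\mathrm{col}\big(\sqrt3v_k,\dots,\sqrt3v_{k-\nu},\ \sqrt3d_{k-1},\dots,\sqrt3d_{k-\nu},\ \Sigma_\chi^{-1/2}\chi_{k-\nu}\big).$$
Then $z_k=V\phi_k$ for a square matrix $V$. The map $V$ applies fixed finite filters, and its inverse simulates the stable loop. Hence $\|V\|,\|V^{-1}\|\le C$. The vector $z_k$ has bounded entries and identity covariance, and it is independent of $d_k$. We call all but its last $(m+p)T_0$ coordinates *white*.

The set $\mathbb A$ is a product over the rows of $\Theta$. Fix a row $j$ and write its deviation from the true row as $x^\top V$. Put
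$$\sigma_k=\mathrm{sign}(d_{k,j}),\qquad\eta_k=1-|d_{k,j}|,\qquad a_k=\sigma_kz_k.$$
The constraints on this row become
$$g_k(x)=\beta+\eta_k+\langle a_k,x\rangle\ge0,\qquad\bar g_k(x)=2+2\beta-g_k(x)\ge0.\tag{2}$$
Given the past, $\sigma_k$ and $\eta_k$ are independent and uniform on $\{\pm1\}$ and $[0,1]$. Exact and certifiable radii in $x$ and in $\Theta$ agree up to constants.

**Lemma 1 (Regressors).** Whp, the following hold.

1. For all $k\ne t$, $cn\le|z_k|^2\le Cn$ and $|\langle z_k,z_t\rangle|\le C\sqrt{nL}$. The same holds for the vectors $z_k^v$ that retain only the $v$-coordinates.
2. $\|\sum_{k\in I}z_kz_k^\top\|\le CnL$ for every interval $I$ of at most $2n$ times.
3. $\frac34TI\preceq\sum_kz_kz_k^\top\preceq2TI$.
4. Every unit vector $x$ satisfies $|\langle z_k,x\rangle|\ge1/4$ for at least $cT/L^3$ times $k$.

The proof is in Appendix A. Define the scales
$$s=\beta+\frac nT,\qquad s_+=\beta+\frac{nL^5}T,\qquad s_-=\beta+\frac{cn}{TL^3},$$
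where $c$ is a sufficiently small constant.

**Proposition 1 (Size of the polytope).** Whp, every solution of (2) satisfies $|x|\le8s_+$. Moreover, there is a point $x_0$ with
$$g_k(x_0)\ge s_-,\qquad\bar g_k(x_0)\ge\tfrac12\quad\forall k,\qquad\sum_k\frac1{g_k(x_0)}\le CTL.$$

*Proof.* Let $\vartheta=nL^5/T$ and fix a unit vector $x$. Whenever $|\langle z_k,x\rangle|\ge1/4$, the event $\{\eta_k\le\vartheta,\ \langle a_k,x\rangle\le-1/4\}$ has conditional probability $\vartheta/2$. The probability that Lemma 1.4 holds but this event never occurs is thus at most $(1-\vartheta/2)^{cT/L^3}\le e^{-cnL^2}$.

Take a union bound over a $c/\sqrt n$-net of the sphere, which has $e^{O(nL)}$ points. Then every unit vector has a time $k$ with $\eta_k\le\vartheta$ and $\langle a_k,x\rangle\le-1/8$. This proves the first claim.

Next, let $\vartheta_0=n/(TL^3)$ and $\mathcal S_0=\{k:\eta_k\le\vartheta_0\}$. Whp, $|\mathcal S_0|\le2n/L^3$. Set
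$$x_0=\frac{\vartheta_0}{3n}\sum_{t\in\mathcal S_0}\sigma_tz_t^v.$$
Given $v$ and $\eta$, the signs are independent. By (F) and Lemma 1.1,
$$\Big|\sum_{t\in\mathcal S_0\setminus\{k\}}\sigma_t\langle z_t^v,z_k^v\rangle\Big|\le Cn/\sqrt L\qquad\forall k.$$
Hence $\langle a_k,x_0\rangle$ lies in $[c\vartheta_0,2\vartheta_0]$ for $k\in\mathcal S_0$ and is $o(\vartheta_0)$ otherwise. It follows that $g_k(x_0)\ge\beta+c(\vartheta_0+\eta_k)$ and $\bar g_k(x_0)\ge1/2$. Finally, $\sum_k(\vartheta_0+\eta_k)^{-1}$ has mean at most $CTL$, and (F) bounds its deviation by $o(T)$. ∎

## IV. Certifiable Radius

### A. A Distribution that Passes All Low-degree Tests

The next result is deterministic and applies to a general polytope.

**Lemma 2 (Masking by jumps).** Let $g_i(x)=s_i+\langle a_i,x\rangle$ with $s_i>0$, for $i$ in a finite disjoint union $\mathcal I_1\cup\mathcal I_2$ with $\mathcal I_1\neq\emptyset$. Let $D\ge2$, $H=D+1$, $\epsilon=1/(6D)$, and $Z=\sum_{i\in\mathcal I_1}1/s_i$. Suppose that $\ell,\tau>0$ satisfy

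- (H1) $\ell\langle a_i,a_j\rangle\ge-s_i/(2H)$ for all $i$ and all $j\in\mathcal I_1$;
- (H2) $\tau|\langle a_i,a_j\rangle|\le\epsilon^2s_is_j$ for all $i\ne j$;
- (H3) $\tau^2\le\epsilon^2|a_i|^2\ell^3/(11D^8Z)$ for $i\in\mathcal I_1$;
- (H4) $\tau D|a_i|^2\le\epsilon^2s_i^2$ for $i\in\mathcal I_2$.

Then there is a random vector $x$ with covariance at least $\tau I$ such that $\mathrm Ef(x)\ge0$ for every scalar $f\in\mathcal T_D$.

*Proof.* Let $x=\gamma+\zeta$, where $\gamma\sim\mathcal N(0,\tau I)$ and $\zeta=\sum_{h=1}^H\delta_h\zeta_h$. Each $\delta_h\in\{0,1\}$ is a fair coin. Each jump is $\zeta_h=\lambda a_i$, where $\lambda$ is uniform on $[0,\ell]$ and $i\in\mathcal I_1$ is drawn with probability $\pi_i=1/(s_iZ)$. All these choices are independent.

Put $W_i=g_i(\zeta)$. By (H1),
$$W_i\ge\frac{s_i}2+\sum_h\delta_h\max\{\langle a_i,\zeta_h\rangle,0\}.\tag{3}$$
Let $\partial_i=\langle a_i,\nabla\rangle$. Set subscripts, as in $W_U$, $s_U$, and $\partial_U$, denote products.

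*Step 1: A weighted derivative bound.* We claim that
$$\tau^2\,\mathrm E[W_U(\partial_iq)^2]\le\epsilon^2s_i\,\mathrm E[W_UW_iq^2]\quad\text{if } i\notin U,\ |U|+1+2\deg q\le D.\tag{4}$$
For $i\in\mathcal I_2$, condition on $\zeta$. The Hermite expansion gives $\tau\mathrm E_\gamma|\nabla q|^2\le(D/2)\mathrm E_\gamma q^2$. Now (4) follows from (H4) and $W_i\ge s_i/2$.

Let $i\in\mathcal I_1$, and define the polynomial
$$G(\zeta)=W_U(\zeta)\,\mathrm E_\gamma(\partial_iq)^2(\gamma+\zeta).$$
It has degree less than $H$ and is nonnegative at every partial sum of jumps. Its mixed difference of order $H$ vanishes, so
$$G(\zeta_1+\dots+\zeta_H)\le\sum_{J\subsetneq\{1,\dots,H\}}G\Big(\sum_{h\in J}\zeta_h\Big).$$
All outcomes of the coins are equally likely. Therefore,
$$\mathrm EG\le2\sum_h\mathrm E[G\,1_{\{\delta_h=0\}}].\tag{5}$$

We also need the following bound for a univariate polynomial $f$ of degree $1\le d\le D/2$:
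$$f'(0)^2\le2D^8\int_0^1\lambda f(\lambda)^2\,d\lambda.\tag{6}$$
Indeed, let $M=\max_{[0,1]}|f|$. The Markov brothers' inequality gives $|f'|\le2d^2M$ on $[0,1]$. Thus $|f|\ge M/2$ on a subinterval of length $1/(4d^2)$, and the integral is at least $M^2/(128d^4)$. This yields (6), which is trivial for constant $f$.

Now bound $W_i$ from below by (3). In the $h$-th summand, retain only the event that $\delta_h=1$ and that the jump has index $i$. By (H1), adding this jump multiplies $W_U$ by at least $(1-1/H)^{H-1}\ge1/e$. Apply (6) along the jump, and then (5), to obtain
$$\mathrm E[W_UW_iq^2]\ge\frac{\pi_i|a_i|^2\ell^3}{2eD^8}\sum_h\mathrm E[G\,1_{\{\delta_h=0\}}]\ge\frac{\pi_i|a_i|^2\ell^3}{4eD^8}\,\mathrm EG.$$
Since $4e<11$, (H3) gives (4).

*Step 2: Products of constraints.* Repeated factors can be absorbed into the square. It thus suffices to prove $\mathrm E[g_Sq^2]\ge0$ for sets $S$ with $|S|+2\deg q\le D$. Gaussian integration by parts gives
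$$\mathrm E[g_Sq^2]=\sum\Big(\prod_{\{i,j\}\in\mathcal M}\tau\langle a_i,a_j\rangle\Big)\tau^{|I|+|J|}\,\mathrm E[W_U\,\partial_Iq\,\partial_Jq].$$
The sum runs over all decompositions of $S$ into a set $\mathcal M$ of disjoint pairs and three sets $I,J,U$. The term with $U=S$ equals $M_0:=\mathrm E[W_Sq^2]\ge0$.

Iterating (4) yields
$$\tau^{2|I|}\mathrm E[W_U(\partial_Iq)^2]\le\epsilon^{2|I|}s_I\,\mathrm E[W_{U\cup I}q^2].$$
The Cauchy–Schwarz inequality and $s_i\le2W_i$ then give
$$\tau^{|I|+|J|}\big|\mathrm E[W_U\,\partial_Iq\,\partial_Jq]\big|\le(\sqrt2\epsilon)^{|I|+|J|}\,\mathrm E[W_{U\cup I\cup J}\,q^2].$$
By (H2), each pair in $\mathcal M$ contributes a factor of at most $4\epsilon^2W_iW_j$. Hence the terms other than $M_0$ have total absolute value at most
$$\big[(1+2\sqrt2\epsilon)^D(1+4\epsilon^2)^{D^2/2}-1\big]M_0\le M_0.\qquad∎$$

### B. Bounds for the Consistent Set

**Theorem 1 (Certifiable radius).** Let Assumptions 1 and 2 hold, let $n^{3/2}\le T\le n^\kappa$, and put $\Xi=n^{3/2}/(sT)$. Whp:

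- (a) $sL^{-4}\le r_{\rm ex}\le sL^6$.
- (b) $r_D\ge s\,\Xi^{1/4}D^{-13/4}L^{-3}$ simultaneously for all $D\ge2$.
- (c) $r_5\le s(1+\Xi^{1/2})L^6$.
- (d) $s\,n^{1/4}L^{-4}\le r_2\le s\,n^{1/4}L^6$.

The upper bounds hold with center $\hat\Theta=\Theta^*$.

*Proof.* The upper bound in (a) is Proposition 1. The upper bounds in (c) and (d) are proved in Appendix B. For the lower bounds, we vary the first row and fix the others at their true values.

Move the origin to $x_0$. Place the constraints $g_k$ in $\mathcal I_1$ and the constraints $\bar g_k$ in $\mathcal I_2$. For sufficiently small constants, take
$$\ell=\frac{cs_-}{D\sqrt{nL}},\qquad\tau^2=\frac{cs_-^3}{D^{13}\sqrt n\,TL^{5/2}}.\tag{7}$$
Normals from different times have inner products of magnitude at most $C\sqrt{nL}$. The two constraints at one time have opposite normals of squared length at most $Cn$, and $\bar g_k(x_0)\ge1/2$. Since $s_-\le2n^{-1/2}$, (H1) holds. Condition (H3) follows from $Z\le CTL$.

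Since $s_-T\ge cn/L^3$ and $T\ge n^{3/2}$, we also have
$$\tau\le cD^{-6}\min\{s_-^2/\sqrt{nL},\ s_-/n\}.$$
This gives (H2) and (H4).

By Lemma 2, a certificate of radius $r$ and any center $\hat x$ implies $r^2\ge\mathrm E|x-\hat x|^2\ge n\tau$. Substituting (7) and $s_-\ge cs/L^3$ proves (b). For $D=2$, both $x_0$ and $x_0+\ell a_1$ are consistent, which proves the lower bound in (a).

For (d), take $x\sim\mathcal N(x_0,\tau'I)$ with $\tau'=cs_-^2/\sqrt{nL}$. The same inner-product bounds show that every constraint, and every product of two constraints, has nonnegative mean. Hence $r_2^2\ge cn\tau'$. ∎

**Remark 1.** The number $sT=n+\beta T$ measures how many samples are nearly binding. By (a)–(c), fixed degrees $D\ge5$ lose only logarithmic factors once this number reaches $n^{3/2}$. They lose a polynomial factor when it is polynomially smaller. For a tight bound it equals $n$, so the loss does not shrink as $T$ grows within the stated range.

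**Remark 2.** The standard S-procedure for one output uses only the products $g_k\bar g_k$, with constant multipliers. All of them have nonnegative mean under $\mathcal N(x_0,cs_-I/n)$. It therefore cannot certify a radius below $c\sqrt{s_-}$. For $\beta=0$, it is limited to the rate $T^{-1/2}$, whereas pairwise products recover $T^{-1}$.

## V. Certified Stabilization

**Theorem 2 (Data requirements).** Let Assumptions 1 and 2 hold and let $n^{3/2}\le T\le n^\kappa$. There is $c>0$ such that, whp:

- (a) The vertex test is feasible if $\beta\le cn^{-1/2}$ and $T\ge n^{3/2}L^6$.
- (b) A degree-5 stabilization certificate exists if $\beta\le n^{-1/2}L^{-7}$ and $T\ge(n^{7/4}+\beta n^{5/2})L^{13}$.
- (c) For every $D\ge2$, no choice of $K$ and $P$ admits a degree-$D$ stabilization certificate if
$$T\le\max\big\{n^{13/8}(DL)^{-13/4},\ \beta^3n^{7/2}(DL)^{-13}\big\}.$$

*Proof of (a) and (b).* Let $K$ be $K_0$ padded with zeros. Put $A_0=A(\Theta^*,K)$ and $N_K=\mathrm{col}(I,K)$, and let $\tilde E$ inject a disturbance into the newest output.

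The closed-loop map from $d$ to $\phi$ stacks $O(n)$ delayed copies of fixed stable transfer functions. Its $H_\infty$ norm is thus at most $C\sqrt n$. For $R=c/\sqrt n$, the bounded real lemma gives $P\succ0$ and $\delta>0$ such that
$$\xi^\top P\xi-(A_0\xi+\tilde E\omega)^\top P(A_0\xi+\tilde E\omega)-R^2|N_K\xi|^2+|\omega|^2\ge\delta|\xi|^2\qquad\forall\,\xi,\omega.$$
Substitute $\omega=\Delta N_K\xi$ with $\Delta=\Theta-\Theta^*$. By Lagrange's identity, $\|\Delta\|_F^2I-\Delta^\top\Delta$ is a matrix SOS of degree two. Therefore,
$$F-\delta I=(R^2-\|\Delta\|_F^2)\,N_K^\top N_K+(\text{a matrix SOS of degree two}).$$
Under the conditions of (a), Proposition 1 gives $\|\Delta\|_F\le R$ on $\mathbb A$. Under those of (b), Theorem 1(c) gives $R^2-\|\Delta\|_F^2\in\mathcal T_5$, because $s\,\Xi^{1/2}=\sqrt{sn^{3/2}/T}$.

*Proof of (c).* Suppose that a certificate $(K,P,\delta)$ exists. Draw the first row from the distribution in the proof of Theorem 1(b), constructed for degree $D+2$. Keep the other rows at their true values.

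Let $e$ be the first column of $\tilde E$, let $B=V\,\mathrm{col}(I,K)$, and put $\alpha=e^\top Pe$. Then $A(\Theta,K)=A(\Theta^*,K)+ex^\top B$. Choose $b_0$ such that $A_1=A(\Theta^*,K)+eb_0^\top$ satisfies $e^\top PA_1=0$. Then
$$F=Q-\alpha bb^\top,\qquad Q=P-A_1^\top PA_1,\qquad b=B^\top x-b_0.$$
Evaluating the certificate at $\Theta^*$ shows that $Q\succ0$.

Multiply the certificate on both sides by the affine vector $Q^{-1}b$. With $q=b^\top Q^{-1}b$, this gives $q-\alpha q^2\in\mathcal T_{D+2}$. Hence $\alpha(\mathrm Eq)^2\le\alpha\mathrm Eq^2\le\mathrm Eq$, so that $\alpha\,\mathrm Eq\le1$.

Let $B_d$ consist of the $\nu$ rows of $B$ that produce $\sqrt3d_{k-1,1},\dots,\sqrt3d_{k-\nu,1}$ from $\xi_k$. Put $\Omega=B_dQ^{-1}B_d^\top$. The covariance of $x$ is at least $\tau I$, so
$$\alpha\tau\,\mathrm{tr}\,\Omega\le1.\tag{8}$$

It remains to bound $\mathrm{tr}\,\Omega$ from below, uniformly over $K$ and $P$. Put $\xi_j=A_1^{j-1}e$ and $Y=[B_d\xi_1\ \cdots\ B_d\xi_\nu]$. The vector $B_de$ is $\sqrt3$ times the first unit vector, and $A_1$ shifts the stored past by one step. Thus $Y$ is upper triangular with diagonal entries $\sqrt3$. In particular, $\Omega\succ0$ and $B_d^\top\Omega^{-1}B_d\preceq Q$. Telescoping gives
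$$\mathrm{tr}(Y^\top\Omega^{-1}Y)\le\sum_{j=1}^\nu\xi_j^\top Q\xi_j\le\alpha.$$
By the Cauchy–Schwarz inequality, $3\nu^2=(\mathrm{tr}\,Y)^2\le\alpha\,\mathrm{tr}\,\Omega$. Together with (8), this yields $3\tau\nu^2\le1$.

By (7), this is false for large $n$ if $T\le s^3n^{7/2}(DL)^{-13}$. That inequality follows from the hypothesis of (c), because $s\ge n/T$ and $s\ge\beta$. ∎

A certificate for a record remains valid when the record is extended. Hence (c) also excludes all shorter records, and (a) and (b) extend to all longer ones. The choices $\beta=0$ and $\beta=n^{-1/2}L^{-7}$ give the table in Section I. In both cases, the gap remains polynomial for $D\le n^{1/26-\epsilon}$ with any fixed $\epsilon>0$.

**Remark 3.** Part (c) also covers certificates for the Schur-complement form of (1), including the usual parameterization by $P^{-1}$ and $KP^{-1}$. A congruence converts such a certificate into one for $F$ and raises its degree by at most two.

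## VI. Conclusion

In the long-lag regime studied here, the vertex test in [1] cannot be replaced by a low-degree SOS relaxation without a polynomial loss in data efficiency. For a disturbance bound that is almost as loose as allowed in Theorem 2(a), we determined the SOS threshold up to logarithmic factors. For a tight bound, the exact exponent between $13/8$ and $7/4$ remains open.

The results are asymptotic, and the logarithmic factors have not been optimized. The lower bounds do not cover algorithms outside Definition 1, parameter-dependent Lyapunov functions, or guarantees that hold only with a prescribed confidence.

## Appendix

### A. Proof of Lemma 1

*Item 1.* For each scalar noise channel $\varepsilon$ and $k>t$, the sum $\sum_i\varepsilon_{k-i}\varepsilon_{t-i}$ is a martingale with bounded increments when ordered by the later index. Apply (F), and apply it also to the centered squares. The non-white coordinates contribute $O(1)$.

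*Item 2.* For each channel, the regressors in $I$ form a Toeplitz matrix, which embeds in a circulant of size $O(n)$. Each eigenvalue of this circulant is a sum of $O(n)$ independent, bounded, centered terms. By (F), all eigenvalues are $O(\sqrt{nL})$. The non-white columns have norm $O(\sqrt n)$.

*Item 3.* Replace $\chi_{k-\nu}$ by the contribution of the preceding $n$ noise vectors. The error is at most $Ce^{-cn}$, and $z_k$ now depends only on the noise during $[k-2n,k]$.

Split time into blocks of length $2n$. The sums of $z_kz_k^\top$ over the even blocks are independent, as are those over the odd blocks. Replace a block sum by zero if it violates item 2. The failure probability can be made an arbitrarily high inverse power of $n$, so this changes the total mean by $o(T)$.

Apply (F) to each parity with $b=CnL$ and $w=CnLT$. The deviation from $TI$ is $o(T)$.

*Item 4.* We show that, for every unit $x$, the sequence $(\langle z_k,x\rangle)_{k\le T}$ can be written as
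$$f+f',\qquad\|f\|_\infty\le CL^{3/2},\qquad|f'|\le C\sqrt n\,L^{5/2}.\tag{9}$$
The non-white coordinates contribute $O(1)$ to $f$. It thus suffices to treat one channel with window length $\nu'\in\{\nu,\nu+1\}$. Let $M$ be its $T\times\nu'$ data matrix.

Use the orthonormal Hartley basis, whose entries are $\nu'^{-1/2}(\cos+\sin)(2\pi ih/\nu')$. For $j=1,2,4,\dots$, let $\mathcal V_j$ consist of the vectors with at most $j$ nonzero coefficients in this basis, each equal to $\pm j^{-1/2}$. Then $|\mathcal V_j|\le(2\nu'+1)^j$. Sorting coefficients by magnitude shows that every vector in the unit ball is a sum of $O(L)$ vectors, one from each $\mathrm{conv}\,\mathcal V_j$.

For $x\in\mathcal V_j$, the map from the noise to $Mx$ is a convolution. Its norm is at most $C\sqrt{n/j}\,L$, since the moduli of the $\nu'$ equally spaced translates of the Dirichlet kernel sum to $O(\nu'\log\nu')$.

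Let $\psi(x)$ be the Euclidean distance from $Mx$ to the cube $[-C\sqrt L,C\sqrt L]^T$. The entries of $Mx$ are sub-Gaussian, so $\mathrm E\psi(x)\le1$ for large $C$. The function $\psi(x)$ is convex in the noise. By (T) and a union bound, $\psi(x)\le C\sqrt n\,L^{3/2}$ on every $\mathcal V_j$. Convexity in $x$ extends this bound to the convex hulls, and summing over $j$ proves (9).

Let $N_x$ count the times with $|\langle z_k,x\rangle|\ge1/4$. Item 3 and (9) give
$$\tfrac34T\le\tfrac1{16}T+CN_xL^3+CnL^5.$$
Since $T\ge n^{3/2}$, item 4 follows. ∎

### B. Upper Bounds in Theorem 1(c),(d)

We treat one row and add the resulting certificates.

*1) Nearly binding samples.* Let
$$\mathcal S=\{k:\eta_k\le s_+\},\qquad N=s_+T\ge nL^5,\qquad b_k=\sigma_k1_{\{k\in\mathcal S\}}.$$
The $b_k$ are martingale differences with conditional variance $s_+$. Apply (F) to $\sum_k(b_k^2-s_+)z_kz_k^\top$, with increment bound $Cn$ and variance bound $CnN$. Whp,
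$$|\mathcal S|\le2N,\qquad\tfrac12NI\preceq\sum_{k\in\mathcal S}a_ka_k^\top\preceq3NI.\tag{10}$$

We next show that, whp,
$$\Gamma:=\Big\|\sum_kb_k\,Y_k\otimes z_kz_k^\top\Big\|\le Cn^{3/2}NL^{3/2},\qquad Y_k:=\sum_{t<k}b_t\langle z_t,z_k\rangle z_tz_t^\top.\tag{11}$$
By Lemma 1.1–1.2, the terms of $Y_k$ with $t\ge k-\nu$ have total norm at most $Cn^{3/2}L^{3/2}$. The remaining terms equal $\sum_iz_{k,i}G_{k,i}$, where
$$G_{k,i}=\sum_{t<k-\nu}b_tz_{t,i}z_tz_t^\top.$$
By (F), $\|G_{k,i}\|\le C\sqrt{nNL}$ for all $k$ and $i$. The white coordinates of $z_k$ are centered, mutually independent, and independent of these matrices. There are only $O(1)$ other coordinates. Another application of (F) therefore gives
$$\|Y_k\|\le\bar Y:=Cn\sqrt N\,L.$$
The matrices $Y_k$ are predictable, so we may replace them by zero whenever this bound fails. Now (F), with increment bound $Cn\bar Y$ and variance bound $CnN\bar Y^2$, proves (11).

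*2) Reduction to linear functionals.* Rescale $x$ by $2s_+$, so that $|x|\le4$ on the polytope. For $k\in\mathcal S$, put
$$\mu_k=\langle a_k,x\rangle,\qquad w_k=1+\mu_k,\qquad\rho=|x|^2.$$
All sums below run over $\mathcal S$. By (10), $|\sum a_k|\le\sqrt6N$. The inequalities
$$0\le w_k\le C\sqrt n,\qquad\sum\mu_k\ge-CN,\qquad\sum w_k\le CN\tag{12}$$
thus hold on the polytope. By Farkas' lemma, they may be used as constraints.

The constant $1$ is an interior point of the scalar cone $\mathcal T_D$. Indeed, $4\pm x_i\in\mathcal T_1$, and $4^j\pm x_{i_1}\cdots x_{i_j}$ is an average of products of such factors. By separation, it suffices to bound $\mathcal L\rho$ over all linear functionals $\mathcal L$ that are nonnegative on $\mathcal T_D$ and satisfy $\mathcal L1=1$. Each inequality below follows from a certificate of the stated degree.

*3) Degree two.* By (10),
$$\tfrac14N^2\rho\le\Big|\sum\mu_ka_k\Big|^2\le2\Big|\sum w_ka_k\Big|^2+CN^2.$$
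Using $w_kw_t\ge0$, incoherence, (10), and (12), we get
$$\Big|\sum w_ka_k\Big|^2\le Cn\sum w_k^2+C\sqrt{nL}\Big(\sum w_k\Big)^2\le CnN(1+\rho)+C\sqrt{nL}\,N^2.$$
Since $n=o(N)$, it follows that $\mathcal L\rho\le C\sqrt{nL}$. Undoing the scaling proves the upper bound in (d).

*4) Degree five.* Put
$$X=(\mathcal L\rho^2)^{1/2}\ge\mathcal L\rho,\qquad J=\mathcal L\sum w_k\mu_k^2\ge0.$$
Expand $\sum w_k(\mu_k-c\rho)^2\ge0$ for a small constant $c$. With (10) and (12), this gives
$$J\ge cNX^2-CNX.\tag{13}$$

For the reverse bound, write $\sum\mu_k^3=\langle x,\sum\mu_k^2a_k\rangle$. The off-diagonal part of $|\sum\mu_k^2a_k|^2$ is twice the quadratic form of the matrix in (11), evaluated at $x\otimes x$. Hence
$$\Big|\sum\mu_k^2a_k\Big|^2\le Cn\sum\mu_k^4+2\Gamma\rho^2.$$
Moreover, (12) gives
$$\mu_k^4=\mu_k^2(w_k-1)^2\le C\sqrt n\,w_k\mu_k^2+\mu_k^2.$$
The Cauchy–Schwarz inequality for $\mathcal L$ now yields
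$$J\le3NX+\sqrt{X\big(Cn^{3/2}J+CnNX+2\Gamma X^2\big)},$$
and therefore
$$J\le C(N+n^{3/2})X+C\sqrt\Gamma\,X^{3/2}.$$
Combining this with (13) and (11), we obtain
$$\mathcal L\rho\le X\le C\Big(1+\frac{n^{3/2}}N+\frac\Gamma{N^2}\Big)\le C\Big(1+\frac{n^{3/2}L^{3/2}}N\Big).$$
Since $s_+\le L^5s$ and $N\ge sT$, undoing the scaling proves (c). ∎
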